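# CONVEXITY WITHOUT TRACTABILITY: PSPACE-COMPLETENESS OF DYNAMIC ROUTING IN FAILURE-PRONE FLOW NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single fluid flows through an acyclic network of finite buffers and machines, which fail and are repaired independently at exponential rates. Maximizing the long-run throughput is a convex control problem. We prove that it is nevertheless PSPACE-complete to determine the optimal throughput within an inverse polynomial error, with all network data written in unary. The lower bound holds for unit buffers and identical machines whose common speed is part of the input. If machines may feed one another directly, the failure and repair rates may be any two fixed positive integers. It follows that there is no fully polynomial approximation scheme unless P = PSPACE. Moreover, unless the polynomial hierarchy collapses, the discretized problem does not always admit nearly optimal control laws with circuits of polynomial size.

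Key words: Stochastic control; unreliable flow networks; throughput; computational complexity; interactive proofs.

# 1. INTRODUCTION

## Overview

Tsitsiklis (Ref. 1) studied a failure-prone machine which routes fluid to two buffers, each emptied by another failure-prone machine. He showed that the cost-to-go is convex in the buffer levels and that the optimal cost is convex in the capacities. He also observed that the argument carries over to larger networks. He left open how to evaluate the optimal cost, and how to obtain good control laws, with reasonable effort. The subsequent literature contains exact solutions for a single machine (Ref. 2), and heuristic or asymptotic methods for larger systems (Refs. 3–4).

Convexity often makes high-dimensional optimization tractable, and the classical negative results do not exclude that it does so here. Papadimitriou and Tsitsiklis (Ref. 5) proved EXP-completeness for closed multiclass networks of discrete customers. The PSPACE-hardness results for games against nature (Refs. 6–7), for the Canadian traveler problem (Ref. 8) and for multistage stochastic programs (Ref. 9; see also Ref. 10) rely on discrete decisions, or on decisions which affect the probabilities or the observations. Network reliability (Ref. 11) and routing over independent links with memory (Ref. 12) are #P-hard, but those results concern exact values. Reliability, for instance, is easily estimated within a small additive error by sampling.

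In this paper we determine the complexity of the network version of the problem of Ref. 1. There is one commodity, the decisions are continuous, the state is fully observed, and the failures are independent of each other and of the control. We show that computing the optimal throughput to inverse polynomial accuracy is PSPACE-complete, even without storage costs and with all machines identical.

## Problem Description.

Fluid is drawn from an unlimited source and is to be brought to a sink. A working machine may take fluid from any of its predecessors and send it to any of its successors, at a bounded total rate. The controller chooses these flows knowing the past, but not the future, of the failure process.

Our starting point is the interactive proof for PSPACE (Refs. 13–15). Apart from its past random choices, the verifier in that proof needs to remember only one of polynomially many positions. We represent each position by a buffer, and the prover by one unit of fluid. Splitting this unit amounts to randomizing, which does not help the prover. For this reason convexity is no obstacle.

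The main work lies in two further steps. First, the past random choices must be stored and consulted repeatedly, although independent machines keep no record of the order of events. We store them in other fluid, which fills certain buffers. The prover announces what is stored, and is occasionally offered a shortcut which is useful only if the announcement is true. (Rewarding true reports is also the principle of Ref. 16, and random shortcuts are used for a different purpose in Ref. 8.) The controller moves the stored fluid as well, and could try to falsify the record. An explicit system of prices shows that this never pays.

Second, these incentives are storage costs in a transient problem, and they must be turned into stationary throughput. We do so by flooding and draining the network at random times, and by attaching rarely opened outlets to the buffers.

# 2. THE THROUGHPUT PROBLEM.

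In this section we define the problem, state the main theorem, and prove a comparison lemma which is used throughout.

A *network* is a finite acyclic directed graph. Its vertices are a source (with no incoming arcs), a sink (with no outgoing arcs), machines and buffers. At least one end of every arc is a machine.

Machine $k$ has speed $\mu_k$ and state $\alpha_k(t)\in\{0,1\}$. The processes $\alpha_k$ are independent Markov chains, which jump from 1 to 0 at rate $p_k$ and from 0 to 1 at rate $r_k$. Buffer $v$ has capacity $N_v$ and level $x_v(t)$. We write $\mathcal X=\prod_v[0,N_v]$, and $\|\cdot\|$ for the $\ell_1$ norm.

An *admissible control law* assigns to each arc a nonnegative flow rate, right-continuous in time and adapted to the history of $\alpha$, such that:

(S1) The inflow of machine $k$ equals its outflow and is at most $\alpha_k(t)\mu_k$.

(S2) Each level $x_v$ changes at a rate equal to inflow minus outflow, and $x(t)\in\mathcal X$.

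The *output* is the amount of fluid which has reached the sink. The optimal throughput is

$$\gamma^*=\sup\ \limsup_{t\to\infty}\frac1t\,E[\text{output during }[0,t]], \tag{2.1}$$

the supremum being over admissible laws. For the network of Ref. 1, with zero storage cost and $c_1=c_2=1$, this is the optimal average cost with its sign reversed.

**Definition 2.1:** An instance of the *throughput problem* consists of a network, a rational number $\gamma_0$ and a positive integer $K$. The numbers $p_k,r_k,\mu_k,N_v$ are positive integers, and they and $K$ are written in unary. It is promised that either $\gamma^*\ge\gamma_0+1/K$ or $\gamma^*\le\gamma_0-1/K$. The task is to decide which.

**Theorem 2.1:** a) The number $\gamma^*$ does not depend on the initial state. It can be computed within $1/K$ in space polynomial in $K$ and the unary size of the network.

b) The throughput problem is PSPACE-hard under polynomial-time many-one reductions. It remains so when all buffers have capacity 1, all machines have the same parameters $(p,r,\mu)$, and either one of the following restrictions is imposed:

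(i) $p$ and $r$ are any two positive integers, fixed in advance;

(ii) no arc joins two machines.

The speed $\mu$ is part of the input in both cases, and so is $p$ in case (ii). Part (a) is proved in Section 3, and part (b) in Sections 4–7.

A *transfer* is a nonnegative function $f$ on the arcs, with inflow equal to outflow at every machine. It changes the levels by a vector $\partial f$ and produces an output $d(f)$.

**Lemma 2.1:** Let $x$, $y$ and $y+\partial f$ belong to $\mathcal X$. There is a transfer $f'\le f$ such that $x+\partial f'\in\mathcal X$ and

$$\|(x+\partial f')-(y+\partial f)\|+d(f)-d(f')\le\|x-y\|. \tag{2.2}$$

**Proof:** Decompose $f$ into path flows. Each path starts at the source or at a buffer with $(\partial f)_v<0$, and ends at the sink or at a buffer with $(\partial f)_v>0$. Begin with $f'=f$, for which (2.2) is an equality, and write $z=x+\partial f'$.

Examine the buffers in turn. If $z_v<0$, reduce the path flows starting at $v$ until $z_v=0$. If $z_v>N_v$, reduce those ending at $v$ until $z_v=N_v$. A reduction moves each affected coordinate of $z$ toward that of $x$, so it creates no new violation. A reduction of total size $b$ brings $z_v$ closer to $(y+\partial f)_v$ by $b$. At the other ends of the paths it adds at most $b$ to the left side of (2.2). ∎

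# 3. COMPUTATION IN POLYNOMIAL SPACE.

We now prove Theorem 2.1a by discretizing time and the flows. Let

$$M=\sum_k\mu_k,\qquad R=\sum_k(p_k+r_k),\qquad C=\sum_vN_v,$$

and let $\delta$ be the reciprocal of an integer. Call a transfer *feasible* at $(x,\alpha)$ if $x+\partial f\in\mathcal X$ and at most $\alpha_k\mu_k\delta$ passes through each machine $k$. Put $V_0=0$ and

$$V_m(x,\alpha)=\max_{f\text{ feasible}}\Big\{d(f)+E\big[V_{m-1}(x+\partial f,\alpha(\delta))\mid\alpha(0)=\alpha\big]\Big\}. \tag{3.1}$$

By Lemma 2.1 and induction, $V_m$ is 1-Lipschitz in $x$.

**Lemma 3.1:** Let $\bar V_m$ be the mean of $V_m(0,\alpha)$ under the stationary distribution of $\alpha$. For every initial state,

$$\Big|\gamma^*-\frac{\bar V_m}{m\delta}\Big|\le\frac{C}{m\delta}+5RM\delta. \tag{3.2}$$

**Proof:** Condition on the history at the start of a period of length $\delta$. On the event that $\alpha$ does not jump during the period, an admissible law performs a fixed feasible transfer $f$. Conversely, any feasible $f$ can be performed at constant rates, halting if a jump occurs.

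A jump has probability at most $R\delta$. When one occurs, the actual output and levels differ from those given by $f$ by at most $M\delta$ and $4M\delta$, respectively. By induction, the optimal expected output over $m$ periods is within $5mRM\delta^2$ of $V_m(x,\alpha)$. The latter is within $C$ of $V_m(0,\alpha)$.

Apply these bounds to consecutive blocks of $m$ periods. Since the distribution of $\alpha$ converges to the stationary one, (3.2) follows. ∎

**Proof of Theorem 2.1a:** The right side of (3.2) can be made arbitrarily small, so $\gamma^*$ does not depend on the initial state. It is below $1/(2K)$ for polynomially bounded $m$ and $1/\delta$.

Restrict levels and transfers to multiples of $1/D$, where $D$ is an integer multiple of $1/\delta$. By the integrality theorem for network flows (Ref. 17), a feasible transfer from a grid point can be rounded to a feasible grid transfer, changing each arc by at most $1/D$. Since $V_m$ is Lipschitz, the loss in each period is at most $3/D$ times the number of arcs. A polynomially bounded $D$ therefore suffices.

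Also round the stationary and transition probabilities of each machine to polynomially many binary digits. The resulting recursion has polynomial depth, and its states and decisions have polynomial length. A depth-first evaluation uses polynomial space. ∎

We call this finite problem, started with empty buffers, the *sampled problem of accuracy $1/K$*. Its optimal expected output per unit time is within $1/K$ of $\gamma^*$.

# 4. A GAME WITH FEW POSITIONS.

In this section we put the protocol of Lund, Fortnow, Karloff and Nisan, Shamir, and Shen (Refs. 13–15) in the form that we need.

**Definition 4.1:** A *program* has $T$ registers $\xi_1,\dots,\xi_T$, independent and uniform on an alphabet of $q\ge2$ symbols, and nodes arranged in layers $0,\dots,H$.

- Layer 0 consists of a single root. Every other node $v$ is labelled by a symbol $\lambda(v)$.
- A node $v$ of layer $h<H$ has a set $\Gamma(v)$ of successors in layer $h+1$, among which every label occurs.
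- Each node of layer $H$ is accepting or rejecting.

A player starts at the root. In step $h=1,\dots,H$ he is shown a prescribed register $\xi_{j(h)}$, and moves to a successor which carries that symbol as its label. Registers may be shown repeatedly, and their first appearances are in the order $1,\dots,T$. The *value* $P$ is the largest achievable probability of ending at an accepting node.

**Lemma 4.1:** From a quantified Boolean formula one can construct, in polynomial time, a program with $P=1$ if the formula is true and $P\le1/4$ if it is false.

**Proof:** Take the formula in the form $Q_1z_1\cdots Q_nz_n\,\psi$, with $\psi$ a conjunction of clauses. We may assume that each variable occurs at most three times. Indeed, its occurrences can be replaced by new innermost existential variables, tied to it by a cycle of implications.

Let $T=1+n+n(n+1)/2$, and let $q$ be a prime in $[12T,24T]$. Over the field with $q$ elements, represent a literal by $z_i$ or $1-z_i$, and put

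$$f_T=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }l\text{ of the clause}}(1-l)\Big).$$

If $f^0,f^1$ are the restrictions of $f$ to $z_i=0,1$, define

$$\forall_if=f^0f^1,\qquad \exists_if=1-(1-f^0)(1-f^1),\qquad L_if=(1-z_i)f^0+z_if^1. \tag{4.1}$$

Let $O_2,\dots,O_T$ be the sequence $Q_1,L_1,\ Q_2,L_1,L_2,\ \dots,\ Q_n,L_1,\dots,L_n$, and put $f_{t-1}=O_tf_t$. Then $f_1$ is the truth value of the formula. Quantifiers are applied only to multilinear polynomials, so each $f_t$ has degree at most 3 in each variable.

The protocol starts with the claim $y_1=1$. In round $t=2,\dots,T$, let $z_i$ be the variable on which $O_t$ acts. The player names a univariate polynomial $g_t$ of degree at most 3. The verifier checks that the formula for $O_t$ in (4.1), applied to $g_t(0)$, $g_t(1)$ and the current $z_i$, gives $y_{t-1}$. It then sets $z_i=\xi_t$ and $y_t=g_t(\xi_t)$. At the end it checks that $y_T=f_T(z)$.

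If the formula is true, the player passes every check by naming the restriction of $f_t$ to the variable $z_i$. If the claim $y_{t-1}$ is false and the check is passed, then $g_t$ differs from that restriction. Hence $y_t$ is true with probability at most $3/q$. A false formula is thus accepted with probability at most $3T/q\le1/4$.

To obtain a program, let step 1 show the otherwise unused register $\xi_1$, and let the player choose $g_2$ in this step. Round $t$ begins, if $O_t=L_i$, with a step showing the register which holds the current $z_i$. It ends with a step showing $\xi_t$, in which the player chooses $g_{t+1}$ if $t<T$. The final check uses one step for each literal.

A node records the last symbol shown, the claim, four coefficients, two partial products, and whether a check has failed. Each layer therefore has at most $2q^8$ nodes. ∎

We also need the value of a position when the player knows too many registers. Let $s(h)$ be the number of distinct registers shown in the first $h$ steps. For $v$ in layer $h$, put $n(v)=s(h+1)$ if $h<H$, and $n(v)=T$ if $h=H$. Thus $n(v)\ge1$, and $n(v)-s(h)$ is 0 or 1.

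Let $\xi$ be a word of length $S$, with $s(h)\le S\le T$. In the last layer, let $P_v(\xi)$ be 1 if $v$ accepts and 0 otherwise. In the other layers, let

$$P_v(\xi)=\begin{cases}\max\{P_w(\xi):w\in\Gamma(v),\ \lambda(w)=\xi_{j(h+1)}\},&S\ge n(v),\\[2pt] \frac1q\sum_iP_v(\xi i),&S=n(v)-1.\end{cases} \tag{4.2}$$

Here $\xi i$ is $\xi$ followed by the symbol $i$. By dynamic programming, $P=P_{\rm root}(\emptyset)$.

# 5. SIMULATION OF THE GAME BY A FLOW NETWORK.

It is convenient to work first with machines which act instantaneously.

**Definition 5.1:** A *pulse network* is an acyclic network of unit buffers and *gates*. Gate $k$ has an input set $I_k$, consisting of buffers or of the source, and an output set $O_k$, consisting of buffers or of the sink. No gate joins the source to the sink. The gates fire at the times of independent Poisson processes of rates $\nu_k$. When $k$ fires, the controller may move any amounts from $I_k$ to $O_k$, keeping the levels in $[0,1]$. The network is *closed* if no gate touches the source or the sink.

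For a closed pulse network with storage costs $c_v\ge0$ and discount rate $\beta$, let

$$Z(x)=\inf E\Big[\int_0^\infty e^{-\beta t}\,c\cdot x(t)\,dt\ \Big|\ x(0)=x\Big]. \tag{5.1}$$

We call rational data *polynomially bounded* if they can be written with a common denominator so that all numerators and the denominator are polynomially bounded.

**Theorem 5.1:** From a program of value $P$ one can construct, in polynomial time, a closed pulse network with polynomially bounded data and $\beta=2$, a state $x^0$ with entries in $\{0,1\}$, and an integer $z_0$, such that

$$z_0-P\le Z(x^0)\le z_0-P+\tfrac14. \tag{5.2}$$

Multiplying $\beta$ and all $\nu_k,c_v$ by the same constant leaves $Z$ unchanged. We may therefore use a small $\beta$ in the construction and rescale at the end.

## The Network.

Put

$$\Pi=T^2,\qquad a=12T(H+1),\qquad \theta=\frac1{12\Pi(T+1)},\qquad W=\frac{(a+1)\Pi}{\theta},$$

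$$U=2W,\qquad B=TU+W-\Pi,\qquad \sigma=\frac1{24qT^2},\qquad \beta=\frac{\sigma}{(T+1)U}. \tag{5.3}$$

Below, $j$ ranges over registers and $i$ over symbols. *Tank* $j$ is a group of $T(q-1)$ unit buffers. Each of the other entries is a single buffer.

| Buffer | Storage cost |
|---|---|
| tank $j$ | $U+\sigma$ |
| cell $(j,i)$ | $\beta(T-j)U$ |
| lobby $(j,i)$ | $jU+\sigma$ |
| root | $T-n({\rm root})+\sigma$ |
| any other node $v$ of the program | $T-n(v)+\theta W+\sigma$ |
| accept | $\beta B$ |
| reject | $\beta(B+1)$ |

| Gate | Rate | Input | Outputs |
|---|---|---|---|
| write $(j,i)$ | $1/q$ | tank $j$ | cells $(j,i')$ with $i'\ne i$, and tank $j+1$ if $j<T$ |
| advance $v$ | $a$ | $v$ | $\Gamma(v)$; in layer $H$, accept or reject according to $v$ |
| test $v$, for $v$ in layer $h\ge1$ | $\theta$ | $v$ | lobby $(j(h),\lambda(v))$ |
| enter $(j,i)$ | $1$ | lobby $(j,i)$ | cell $(j,i)$ |

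In the state $x^0$, tank 1 and the root are full and all other buffers are empty.

The firings define a growing word $\xi$ of length $S$, initially empty. When $S=j-1$ and write gate $(j,i)$ fires, $i$ is appended to $\xi$. We call this event a *write*. While $S<T$, writes occur at rate 1 and append uniform symbols. The word does not depend on the control.

## Prices.

Let $\zeta_{ji}=1-1/q$ if $S<j$. If $S\ge j$, let $\zeta_{ji}$ be 0 for $i=\xi_j$ and 1 otherwise. Each $\zeta_{ji}$ is a martingale, and $\sum_{j,i}\zeta_{ji}=T(q-1)$ at all times. Put

$$G(S)=\sum_{j=S}^{T-1}(T-1-j),\qquad\text{so that}\qquad 0\le G(S)\le\Pi-1.$$

A node $v$ of layer $h\ge1$ is *wrong* unless $j(h)\le S$ and $\lambda(v)=\xi_{j(h)}$. The root is never wrong. A node which is not wrong is *early* if $S<s(h)$, and *regular* if $S\ge s(h)$. We assign the following prices.

| Buffer | Price $\varphi_v(\xi)$ |
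|---|---|
| tank $j$ | $(T+1-j)U+U\,\mathbf 1_{\{S<j\}}$ |
| cell $(j,i)$ | $(T-j)U+U\zeta_{ji}$ |
| lobby $(j,i)$ | $TU+U\zeta_{ji}$ |
| wrong node | $B+\Pi$ |
| early node | $B$ |
| regular node $v$ | $B+G(S)+1-P_v(\xi)$ |
| accept | $B$ |
| reject | $B+1$ |

All prices lie in $[0,(T+1)U]$, so $\beta\varphi_v\le\sigma$. The prices of nodes, of accept and of reject lie in $[B,B+\Pi]$.

Let $\xi^k$ be the word after a firing of gate $k$. A unit of fluid in $v$ can then be placed in the set $O(v,k)$, which is $\{v\}\cup O_k$ if $v\in I_k$, and $\{v\}$ otherwise. Define

$$\Delta_v(\xi)=c_v-\beta\varphi_v(\xi)+\sum_k\nu_k\Big[\min_{w\in O(v,k)}\varphi_w(\xi^k)-\varphi_v(\xi)\Big]. \tag{5.4}$$

**Lemma 5.1:** For cell $(j,i)$ we have $\Delta_v=-\beta U\zeta_{ji}$. For tank $j$ we have $\Delta_v\ge0$ whenever $S\ge j-1$. For all other buffers, $\Delta_v\ge0$.

**Proof:** Nothing leaves the cells, accept or reject, and their prices are martingales. This gives the assertion for them. In all other cases the term $\sigma$ in $c_v$ covers $\beta\varphi_v$.

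a) *Lobby $(j,i)$.* The price is a martingale. The enter gate has rate 1 and lowers the price by $jU$, which the storage cost covers.

b) *Tank $j$.* Its gates have total rate 1. If $S=j-1$, then after one of them fires, every available destination has price $(T+1-j)U$. This includes the tank itself. If $S\ge j$, the price of the tank is constant, and every destination has price at least $(T-j)U$. In both cases the drop is at most $U$.

c) *Wrong node.* Advances and writes have total rate at most $a+1$, and each lowers the price by at most $\Pi$. This is covered by $\theta W=(a+1)\Pi$. The test leads to a lobby with $\zeta\ge1/2$. Its price is at least $TU+W=B+\Pi$, so the test gains nothing.

d) *Early node.* Advances and writes cannot lower the price. The test lowers it by $B-TU\le W$, at rate $\theta$.

e) *Regular node.* The test lowers the price by at most $W$, which $\theta W$ covers. (At the root both terms are absent.)

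An advance cannot lower the price. In the last layer it leaves the price unchanged. In the other layers, if $S=n(v)-1$, all successors are wrong. If $S\ge n(v)$, each successor is wrong or regular, and (4.2) applies to the regular ones.

A write leaves the node regular. It remains to consider

$$e_v=T-n(v)+\mathbf 1_{\{S<T\}}\Big[\frac1q\sum_i\varphi_v(\xi i)-\varphi_v(\xi)\Big].$$

If $S=T$, then $e_v=T-n(v)$. If $S<T$, then

$$e_v=S+1-n(v)+P_v(\xi)-\frac1q\sum_iP_v(\xi i).$$

By (4.2) and $0\le P_v\le1$, we conclude that

$$e_v=0\ \text{ if }S=n(v)-1,\qquad 0\le e_v\le T\ \text{ if }S\ge n(v). \tag{5.5}$$

This completes the last case. ∎

**Proof of Theorem 5.1:** Let $z_0=T^2(q-1)U+B+G(0)+1$.

a) *Lower bound.* Put

$$\Phi=\sum_v\varphi_v(\xi)x_v-UT(q-1).$$

Its initial value is $z_0-P$. Under any law, tank $j$ is empty while $S<j-1$, by induction on $j$. By Lemma 5.1, the sum of $c\cdot x-\beta\Phi$ and the expected rate of change of $\Phi$ is at least

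$$\sum_v\Delta_vx_v+\beta UT(q-1)\ \ge\ \beta U\sum_{j,i}\zeta_{ji}\big(1-x_{{\rm cell}(j,i)}\big)\ \ge\ 0.$$

Thus the accumulated discounted cost plus $e^{-\beta t}\Phi$ is a submartingale. Since $\Phi$ is bounded, $Z(x^0)\ge z_0-P$.

b) *Upper bound.* Use the following law. At the $j$-th write, fill the $q-1$ available cells and pass the rest of tank $j$ to tank $j+1$.

Call the unit which starts at the root the *token*. It uses every test gate and enter gate which fires at its position. It uses an advance gate only when $S\ge n(v)$, and then moves to a maximizer in (4.2), or out of the last layer. The token occupies only regular nodes. Any cell that it tries to enter has $\zeta=0$ and is empty. The law is therefore admissible.

We overestimate the cost as follows. Charge $c_v$ per unit time, undiscounted, in tanks, nodes and lobbies. Charge a lump sum $c_v/\beta$ on entry to a cell, accept or reject. A unit of tank fluid which ends in a cell of register $j$ then costs on average

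$$j(U+\sigma)+(T-j)U\le TU+\sigma T.$$

The lump sum paid by the token equals its final price. Its expected charge is therefore its initial price $B+G(0)+1-P$, plus the expected time integral of its storage cost and price drift. Advances do not change its price. The integrand is $\sigma$ in a lobby, and at most $\sigma+\theta\Pi+e_v$ at a node.

The token spends expected time at most $(H+1)/a$ at nodes with $S\ge n(v)$. It spends expected time at most $T$ at other nodes, and at most 1 in a lobby. By (5.5), the total expected charge exceeds $z_0-P$ by at most

$$\frac{T(H+1)}a+\theta\Pi(T+1)+\sigma\big(T^2(q-1)+T+2\big).$$

Each of the three terms is at most $1/12$. ∎

# 6. ELIMINATION OF THE STORAGE COSTS.

We now embed the closed network in an open one, in which only the output counts.

Start with the network of Theorem 5.1, rescaled so that $\beta=2$. Call its gates and its $n$ buffers *old*. Let $m$ be the number of buffers which are full in $x^0$, and let $X$ be the total content of the old buffers.

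Let $\bar c$ be the least integer exceeding all $c_v$, and put $\kappa_v=\bar c-c_v$. Since the closed network conserves fluid,

$$Y(x):=\sup E\int_0^\infty e^{-2t}\kappa\cdot x(t)\,dt=\frac{\bar cX}2-Z(x). \tag{6.1}$$

By Lemma 2.1, $Y$ is $(\bar c/2)$-Lipschitz. It satisfies the dynamic programming equation

$$2Y(x)=\kappa\cdot x+\sum_{k\text{ old}}\nu_k\big[\max_{x'}Y(x')-Y(x)\big], \tag{6.2}$$

where $x'$ ranges over the states reachable in one firing of $k$. Put

$$\eta=\frac1{64n^2\bar c^2},\qquad \varepsilon=\eta n\bar c.$$

Then $\varepsilon\le1/8$, $\ \varepsilon^2=\eta/64$ and $\eta\sum_v\kappa_v\le\varepsilon$.

Add a *reserve* of $m$ unit buffers, with total content $y$, and the following gates.

| Gate | Rate | Inputs | Outputs |
|---|---|---|---|
| flood | $1$ | source | all buffers, including the reserve |
| drain | $1$ | all old buffers | sink |
| load | $1$ | reserve | the buffers which are full in $x^0$ |
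| tap $v$, for each old $v$ | $\eta\kappa_v$ | $v$ | sink |

For a state $x$ of the enlarged network, let $A(x)$ be the optimal expected output before the first flood. Let $\mathbf 1$ be the state with all buffers full.

**Theorem 6.1:** One can compute in polynomial time a rational number $a_*$ such that

$$A(\mathbf 1)\ge a_*+\frac\eta{64}\quad\text{if }P=1,\qquad\qquad \max_xA(x)\le a_*-\frac\eta{64}\quad\text{if }P\le\frac14. \tag{6.3}$$

The idea is that a flood, a drain and a load, in this order, produce the state $x^0$. The taps then sample the reward $\kappa\cdot x$. But the taps also act while the network is still full. That effect is larger than the one we wish to measure, so it must be computed exactly to first order in $\eta$.

To this end, define the cost $w_v$ of a vacancy in buffer $v$. In the reserve, put $w_v=1/8$. For old $v$, let

$$2w_v=1-\sum_{k:\,v\in O_k}\nu_k\Big(w_v-\min_{u\in I_k}w_u\Big)^+, \tag{6.4}$$

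where $k$ ranges over the old gates and the load gate. Taken in topological order, each equation has a unique solution, which lies in $[1/8,1/2]$. Once the positive terms are identified, the equations form a triangular linear system. Thus the $w_v$ have polynomial length and can be found in polynomial time.

**Lemma 6.1:** Let

$$\hat a=\frac n2+\frac m8+\frac\eta2\sum_{v\text{ old}}\kappa_v(1-w_v)+\frac\eta8Y(x^0). \tag{6.5}$$

Then $\hat a-\varepsilon^2\le A(\mathbf 1)\le\max_xA(x)\le\hat a+\varepsilon^2$.

**Proof:** Divide the time before the first flood into phases. Phase 0 ends at the first drain, phase 1 at the next load, and phase 2 at the next drain. Phase 3 is the remainder.

a) *Lower bound.* Start from $\mathbf 1$, and consider a law which ignores the taps. It empties the old buffers at every drain, loads the whole reserve at the end of phase 1, and acts optimally for (6.1) in phase 2. Its expected output is $n/2+m/8$.

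Modify this law only at the first firing of any tap, say tap $v$, by sending the content of $v$ to the sink. In phase 2 this content would otherwise have been delivered with probability $1/2$, so the gain is $x_v/2$. No further use is then made of the old gates. In phases 1 and 3 the old buffers are empty.

In phase 0 the tap creates one vacancy. For the rest of that phase, let the vacancy move upstream. Whenever an old gate or the load gate can fill it from a buffer with smaller $w$, fill it from one with the smallest $w$. A vacancy in the reserve reduces the later output by 1 with probability $1/8$. By (6.4), a vacancy at $v$ does so with probability $w_v$. The gain is thus $1-w_v$.

Let $g(t)$ be the expectation, under the unmodified law, of the sum over $v$ of $\eta\kappa_v$ times the gain at time $t$, counted as zero after the flood. Then $0\le g(t)\le\varepsilon e^{-t}$. Phases 0 and 2 each end at rate 2, and phase 2 is reached with probability $1/4$. Hence $\int_0^\infty g(t)\,dt$ is the sum of the last two terms of (6.5).

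The expected gain from the modification is $\int_0^\infty e^{-\Lambda t}g(t)\,dt$, where $\Lambda=\eta\sum_v\kappa_v\le\varepsilon$. This falls short of $\int_0^\infty g(t)\,dt$ by at most $\int_0^\infty\varepsilon^2te^{-t}dt=\varepsilon^2$.

b) *Upper bound.* On the old buffers put $\Psi=X/2+\eta Y/2$. Its slope in each coordinate lies in $[\frac12-\varepsilon,\frac12+\varepsilon]$. Put

$$\tau=1-2\varepsilon,\qquad 2b_1=\Psi(x^0)+\varepsilon^2,\qquad 2b_0=n+b_1+\eta\sum_{v\text{ old}}\kappa_v(1-w_v)+\varepsilon^2,$$

and define one function for each phase:

$$\begin{aligned}
\Psi_0&=b_0-\tau\sum_{\text{all }v}w_v(1-x_v),\\
\Psi_1&=b_1+(\tfrac12+\varepsilon)X-\tfrac\tau4(m-y),\\
\Psi_2&=\Psi+(\tfrac14+\varepsilon)y+\varepsilon^2,\\
\Psi_3&=(\tfrac12+\varepsilon)X+(\tfrac14+\varepsilon)y.
\end{aligned}$$

The *contribution* of a gate is its rate times the sum of the output and the change in this function at a firing, including any change of phase. We claim that in phase $i$, whatever moves are made, the gates other than the flood contribute at most $\Psi_i$ in total.

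*Phase 3.* The drain contributes at most $(\frac12-\varepsilon)X$, the taps at most $\varepsilon X$, and the load at most $y/4$. The old gates contribute nothing. The sum is at most $\Psi_3$.

*Phase 2.* The drain contributes at most $X-\Psi-\varepsilon^2$, and the load at most $y/4$. By (6.2), the old gates contribute at most $\eta Y-\frac\eta2\kappa\cdot x$. The taps contribute at most

$$(\tfrac12+\varepsilon)\,\eta\,\kappa\cdot x\le\tfrac\eta2\,\kappa\cdot x+\varepsilon^2.$$

The sum is at most $\Psi+y/4\le\Psi_2$.

*Phase 1.* As in phase 3, the drain, taps and old gates contribute at most $X/2$. A load adds to the old buffers a vector $z$ with $0\le z\le x^0$ and total $u\le y$. The slope bounds give

$$\Psi(x+z)\le\Psi(x^0)+(\tfrac12+\varepsilon)X-\tfrac\tau2(m-u).$$

Since $\frac14+\varepsilon\le\frac\tau2$, the new value of $\Psi_2$ is at most $2b_1+(\frac12+\varepsilon)X-\frac\tau2(m-y)$. The load thus contributes at most $b_1-\frac\tau4(m-y)$, and the sum is at most $\Psi_1$.

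*Phase 0.* The drain contributes at most

$$n+b_1-\sum_{v\text{ old}}(1-x_v)-\tfrac\tau4(m-y)-\Psi_0.$$

At most $1-x_v$ can enter buffer $v$. By (6.4), the old gates and the load therefore contribute at most

$$\tau\sum_{v\text{ old}}(1-2w_v)(1-x_v).$$

The taps contribute at most

$$\eta\sum_{v\text{ old}}\kappa_v(1-\tau w_v)\le\eta\sum_{v\text{ old}}\kappa_v(1-w_v)+\varepsilon^2.$$

Adding, and using $\tau\le1$ and $w_v=1/8$ in the reserve, we obtain at most $2\Psi_0-\Psi_0=\Psi_0$. This proves the claim.

The flood has rate 1. Hence the accumulated output plus the current $\Psi_i$, the latter replaced by zero at the flood, is a supermartingale up to that time. It follows that $A\le\Psi_0\le b_0=\hat a+\frac34\varepsilon^2$. ∎

**Proof of Theorem 6.1:** Let $Y_*=\bar cm/2-z_0+1/2$. By (5.2) and (6.1), $Y(x^0)\ge Y_*+1/4$ if $P=1$, and $Y(x^0)\le Y_*-1/4$ if $P\le1/4$. Define $a_*$ by (6.5), with $Y_*$ in place of $Y(x^0)$. Lemma 6.1 leaves a margin of $\eta/32-\varepsilon^2=\eta/64$. ∎

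# 7. REDUCTION TO IDENTICAL MACHINES.

It remains to replace the gates by actual machines.

Multiply all rates by their common denominator, and replace a gate of rate $\nu$ by $\nu$ copies of rate 1. This does not change $A$. We now have $C$ unit buffers and $g$ gates, of which $g_F\ge1$ are floods. These numbers are polynomially bounded.

No fluid enters before a flood, so $A(x)$ is at most the total content of $x$. By Lemma 2.1, $A$ is continuous. For a gate $k$ other than a flood, let $Q_k(x)$ be the maximum of the output plus the change in $A$, over the moves available at a firing of $k$. Conditioning on the first firing gives

$$\sum_{k\text{ not a flood}}Q_k(x)=g_FA(x).$$

For these gates put $Q_k^+=Q_k^-=Q_k$. For a flood put $Q_k^+(x)=\max A-A(x)$ and $Q_k^-(x)=A(\mathbf 1)-A(x)$. Then $|Q_k^\pm|\le C$ and, for every $x$,

$$\sum_kQ_k^+(x)=g_F\max A,\qquad \sum_kQ_k^-(x)=g_FA(\mathbf 1). \tag{7.1}$$

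The *greedy move* at a flood is to fill all buffers. At any other gate it is a maximizer in the definition of $Q_k$, chosen measurably.

Let $L\ge C$ be a large integer. Replace gate $k$ by a *chain* of $\ell$ machines in series, with no buffers between them. There are arcs from $I_k$ to the first machine, and from the last machine to $O_k$. All machines have speed $\mu=L$. A chain is *open* when all its machines work, which has stationary probability $\omega=(r/(p+r))^\ell$.

In case (i) of Theorem 2.1, let $\ell$ be the least integer for which $\omega\le L^{-9}$. In case (ii), let $\ell=1$, $p=1$ and $r=1/(L^9-1)$. A final change of the time unit makes the latter data integers. In both cases

$$p+r\ge1,\qquad \ell=O(\log L),\qquad \omega=\Theta(L^{-9}).$$

Here and below, implied constants depend only on the fixed $p,r$ of case (i).

Start $\alpha$ in its stationary distribution. Divide time into *slots*, each consisting of a *guard* of length $L$ followed by a *window* of length $L^3$. Let $\pi$ be the probability that a given chain is open at some time in a given window, and put $\rho=\pi g_F/(L+L^3)$.

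**Lemma 7.1:** For large $L$ we have $\pi\ge\omega L^2/2$, and

$$\rho\,\big(A(\mathbf 1)-\epsilon_L\big)\le\gamma^*\le\rho\,\big(\max A+\epsilon_L\big),\qquad \epsilon_L=O(g^3C^2\ell^2/L). \tag{7.2}$$

**Proof:** We first record two estimates. A chain closes at stationary rate $\omega\ell p$. If it is open at some time in an interval, it either closes there or is open at the end. Hence

$$\Pr(\text{open at some time in a given interval of length }t)\le\omega(1+\ell pt). \tag{7.3}$$

Also, from any state, the distribution of a chain after time $L$ is within $\ell e^{-L}$ of the stationary one in total variation.

Apply the Bonferroni inequality to $L^2$ instants of the window, spaced $L$ apart. For large $L$ this gives

$$\pi\ge L^2\omega-L^4\omega(\omega+\ell e^{-L})\ge\omega L^2/2.$$

Now fix a slot, and let $x$ be the vector of levels at its start. Let $Q$ be the output plus the change in $A$ over the slot. Let $E_k$ be the event that chain $k$ is open at some time in the window, and put

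$$\tilde Q^\pm=\sum_k\mathbf 1_{E_k}Q_k^\pm(x).$$

Given the history at the start of the slot, $E_k$ has probability within $\ell e^{-L}$ of $\pi$. By (7.1),

$$\big|E\tilde Q^+-\pi g_F\max A\big|\le gC\ell e^{-L},\qquad \big|E\tilde Q^--\pi g_FA(\mathbf 1)\big|\le gC\ell e^{-L}. \tag{7.4}$$

Call the slot *clean* if no chain is open during it. Call it clean also if exactly one chain is ever open during it, that chain is closed throughout the guard, and its first open period covers at least $C/\mu$ time units of the window.

The net effect of all flows through a single chain is a legal move of the corresponding gate. Therefore $Q\le\tilde Q^+$ in a clean slot, under every admissible law.

For the reverse bound, use the following law. When a chain is first open in the window, perform the greedy move at constant rates during $C/\mu$ time units. Stop if the chain closes or the slot ends, and do nothing else in the slot. This law is admissible, since a move carries at most $C$ units and $\mathcal X$ is convex. It gives $Q=\tilde Q^-$ in a clean slot.

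There are two kinds of unclean slots.

a) *Exactly one chain is ever open.* It is then open in the guard, or open in the last $C/\mu$ time units, or it closes within $C/\mu$ of first opening. By (7.3), this has probability at most

$$g\big[2\omega(1+\ell pL)+\pi\ell pC/\mu\big]=\pi\cdot O(gC\ell/L).$$

In such a slot $|Q-\tilde Q^\pm|\le2C$.

b) *Two or more chains are open at some time.* By independence and (7.3), this has probability

$$O(g^2\omega^2\ell^2L^6)=\pi\cdot O(g^2\ell^2L^{-5}).$$

The output in a slot is at most $g\mu(L+L^3)$, so here $|Q-\tilde Q^\pm|=O(gL^4)$.

These errors and those in (7.4) total $\pi\cdot O(g^3C^2\ell^2/L)$. Sum over the slots. The changes in the bounded function $A$ telescope, and (7.2) follows. ∎

**Proof of Theorem 2.1b:** Deciding the truth of a quantified Boolean formula is PSPACE-complete (Ref. 18). Given a formula, apply Lemma 4.1, Theorem 5.1 and Theorem 6.1, and then the construction above. A polynomially bounded $L$ makes $\epsilon_L\le\eta/128$. By (6.3) and (7.2),

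$$\gamma^*\ge\rho a_*+\frac{\rho\eta}{128}\ \ \text{if the formula is true},\qquad \gamma^*\le\rho a_*-\frac{\rho\eta}{128}\ \ \text{if it is false}.$$

By Lemma 7.1, $1/(\rho\eta)$ is polynomially bounded.

The number of working machines in a chain is a birth and death process on $\{0,\dots,\ell\}$, and $\pi$ is a hitting probability for that process. It is obtained from the exponential of a matrix of polynomially bounded size and norm. The Taylor series gives polynomially many digits of $\pi$ in polynomial time.

We can thus compute a rational $\gamma_0$ within $\rho\eta/256$ of $\rho a_*$, and a polynomially bounded integer $K\ge256/(\rho\eta)$. In case (ii), finally multiply $p,r,\mu$ and $\gamma_0$ by $L^9-1$. The network is acyclic, its buffers have capacity 1, and its machines are identical, with polynomially bounded integer data. ∎

# 8. CONSEQUENCES FOR ALGORITHMS AND CONTROL LAWS.

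Both results of this section hold for each of the two classes of networks in Theorem 2.1b.

**Corollary 8.1:** Unless P = PSPACE, no algorithm computes $\gamma^*$ within relative error $\epsilon$ in time polynomial in $1/\epsilon$ and the unary size of the network.

**Proof:** We have $\gamma^*\le M=\sum_k\mu_k$. Relative error $1/(2KM)$ would therefore decide the throughput problem. ∎

The capacity assignment procedure suggested in Section 6 of Ref. 1 requires the optimal cost to be evaluated for given capacities. By Corollary 8.1, this step is intractable for general networks, although the function being evaluated is convex.

One might still hope that good control laws have a simple form, even if they are hard to find. They might, for example, be given by switching surfaces with few parameters. To examine this, we represent a law for the sampled problem by a Boolean circuit. The circuit receives the period, the levels and the machine states, and returns a transfer. An infeasible transfer is replaced by zero.

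Recall that MA is the class of problems having certificates of polynomial length which can be checked in randomized polynomial time. It is contained in the second level of the polynomial hierarchy (Ref. 18).

**Theorem 8.1:** Suppose that, for every network and every $K$, the sampled problem of accuracy $1/K$ has a law whose expected output per unit time is within $1/K$ of optimal, and whose circuit has size polynomial in $K$ and the unary size of the network. Then PSPACE = MA, and the polynomial hierarchy collapses. If such circuits can also be constructed in polynomial time, then PSPACE = BPP.

**Proof:** Given an instance of the throughput problem, form the sampled problem of accuracy $1/(4K)$, and take a circuit as the certificate. If $\gamma^*\ge\gamma_0+1/K$, some circuit of polynomial size has expected output at least $\gamma_0+1/(2K)$ per unit time. If $\gamma^*\le\gamma_0-1/K$, no circuit achieves more than $\gamma_0-3/(4K)$.

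A run of the sampled problem can be simulated in polynomial time, and its output per unit time lies in $[0,M]$. By Chebyshev's inequality, $O(K^2M^2)$ runs distinguish the two cases. The conclusions now follow from Theorem 2.1b. ∎

# 9. CONCLUSIONS – OPEN QUESTIONS.

The convexity found in Ref. 1 comes from averaging control laws along a common sample path, and that operation is available in every network considered here. It does not make the problem tractable. Routing one fluid through identical machines is, at inverse polynomial accuracy, as hard as any problem in PSPACE.

The difficulty comes from storing fluid without knowing the future. Without buffers, $\gamma^*$ is the mean of a static maximum flow, and can be estimated by sampling. If the failures were known in advance, the best output over $[0,t]$ would be a maximum flow in a time-expanded network. Its mean could also be sampled, and by Lemma 2.1 this mean, divided by $t$, would be within $C/t$ of the long-run optimum.

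Our construction has three limitations. The gap is an inverse polynomial of high degree, so polynomial algorithms for a fixed relative error are not excluded. The machines are fast compared with the buffer capacities. Finally, the networks have long paths and vertices of large degree. In particular, the complexity of approximating the throughput of one lead machine feeding $n$ parallel buffers is not settled here.
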